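\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Ar}{\mathcal E}
\newcommand{\Nb}{\mathcal N}
\newcommand{\cN}{\overline{\mathcal N}}
\newcommand{\M}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{The critical decay of persistent excitation\\ for consensus on rooted digraphs}
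\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Hegselmann--Krause type model with time delays and communication failures on a fixed rooted digraph. The influence function is positive, bounded and continuous. The weight of each arc, integrated over a time window, is bounded below by a multiple of $(1+t)^{-\beta}$. For bounded delays and fixed windows, Cicolani, Continelli and Pignotti proved consensus when $\beta\le1/\gamma_r$, where $\gamma_r$ is the largest distance from a root.

We determine the critical value of $\beta$ for every rooted digraph. It equals $1/\kappa$, where $\kappa\in[1,\gamma_r]$ is a rational number computed by finitely many linear programs. If $\beta<1/\kappa$, all solutions reach consensus, even when delays and windows grow like $o(\ln t)$, and the worst-case decay is stretched exponential with exponent $1-\beta\kappa$. If $\beta>1/\kappa$, some admissible weights prevent consensus. The borderline case is not decided. The number $\kappa$ need not be an integer: for a directed cycle of even length $N$ it is $N/2-1+2/N$. As a consequence, the corresponding Cucker--Smale model, with influence function at least $c(1+r)^{-\eta}$, flocks when $(\eta+\beta)\kappa<1$.
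\end{abstract}

\section{Introduction}

Alignment models describe how a group reaches a common state through pairwise interactions. Two standard examples are the Hegselmann--Krause model \cite{HK}, where one asks whether opinions converge to consensus, and the Cucker--Smale model \cite{CS}, where one asks whether velocities align while the group stays together.

Information usually travels with a delay, and only along the arcs of a network. Alignment without smallness assumptions on the delay was proved in \cite{H,RC}. On a rooted digraph of depth $\gamma_r$, an influence function decaying like $r^{-\eta}$ produces flocking if $\eta<1/\gamma_r$; see \cite{DQ}, and \cite{DHK} for delays. In the undelayed case, Cotil \cite{Cot} replaced the depth by the coalescence diameter, which can be smaller. On acyclic digraphs $\eta<1$ suffices \cite{Shen}.

Links may also fail temporarily. This is commonly handled by a persistent excitation condition, that is, a uniform lower bound on the time averages of the weights \cite{BF,CCP}. Weights that fade away are well understood when they are balanced against one another \cite{HT,SJ}, or when each is comparable to a prescribed power of a small parameter \cite{NP,Ts}. Neither setting allows each weight to oscillate freely between a vanishing lower bound and a fixed upper bound.

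This situation was considered by Cicolani, Continelli and Pignotti \cite{Source}, whose work is our starting point. They assume bounded delays and weights $\alpha_{ij}\in[0,1]$ such that
\[
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha(1+t)^{-\beta}
\]
on every arc. They prove consensus for $\beta\gamma_r\le1$ and flocking for $(\eta+\beta)\gamma_r<1$.

Our aim is to find the true critical value of $\beta$ for consensus on each rooted digraph. We construct a computable rational number $\kappa\in[1,\gamma_r]$, depending only on the digraph, such that consensus always holds for $\beta\kappa<1$ and can fail for $\beta\kappa>1$ (Theorem~\ref{main}). Below the threshold we obtain the optimal exponent in the rate of convergence, and we allow unbounded delays and windows of size $o(\ln t)$. The following cases are computed explicitly.
\begin{center}
\begin{tabular}{l|c|c}
digraph & bound on $\beta$ in \cite{Source} & critical value $1/\kappa$\\ \hline
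rooted and acyclic & $1/\gamma_r$ & $1$\\
directed cycle, $N$ odd & $1/(N-1)$ & $2/(N-1)$\\
directed cycle, $N$ even & $1/(N-1)$ & $2N/(N^2-2N+4)$
\end{tabular}
\end{center}
For four agents on a directed cycle the critical value is $2/3$, so it is not the reciprocal of any graph distance. We do not decide the borderline case $\beta\kappa=1$. For the second-order model we deduce flocking under the condition $(\eta+\beta)\kappa<1$ (Theorem~\ref{flock}).

The main difficulty is to show that arbitrary weights and delays cannot preserve disagreement much longer than a finite family of nested periodic schedules. We first compare the delayed system with an undelayed one, in which agents copy their neighbors in the presence of weak noise. We represent the latter by coalescing walks, as for the voter model \cite{Lig}; Markov jump processes are also used for flocking in \cite{Cot}. We then show that a typical realization is insensitive to slightly more noise. This step adapts the width-reduction idea developed for branching programs in \cite{BV,Ste,SVW}. Finally, we extract a nested schedule by a factorization argument in the spirit of Simon \cite{Sim}. The definition of $\kappa$ draws on the cost calculus of Freidlin and Wentzell \cite{FW} and on the stabilization of min-plus matrices \cite{Leu}. The versions of these ideas that we need are proved below.

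Section~\ref{s2} defines $\kappa$ and establishes its basic properties. Section~\ref{s3} treats the first-order model, and Section~\ref{s4} the second-order one.

\section{Preliminary notions}\label{s2}

Let $\G=(\V,\Ar)$ be a digraph without self-loops on $N\ge2$ vertices. An arc $(j,i)$ means that $j$ transmits to $i$. We put $\Nb_i=\{j:(j,i)\in\Ar\}$ and $\cN_i=\Nb_i\cup\{i\}$, and write $\dist(j,i)$ for the length of a shortest path from $j$ to $i$.

\begin{defn}[Rooted digraph]
The digraph is \emph{rooted} if $\gamma_r:=\max_i\dist(r,i)$ is finite for some vertex $r$. Its \emph{coalescence diameter} \cite{Cot} is
\[
\gamma_c:=\max_{i,j}\min_k\max\{\dist(k,i),\dist(k,j)\}\le\gamma_r\le N-1.
\]
\end{defn}

From now on $\G$ is rooted.

\begin{defn}[Decaying excitation]
A \emph{window function} is a nondecreasing function $h:[0,\infty)\to(0,\infty)$ with $h(t)=o(\ln t)$ as $t\to\infty$. Nonnegative measurable weights $\alpha_{ij}$ are \emph{$\beta$-exciting} with window $h$, where $\beta\ge0$, if for some $\tilde\alpha>0$
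\begin{equation}\label{PE}
\int_t^{t+h(t)}\alpha_{ij}(s)\,ds\ge\frac{\tilde\alpha}{(1+t)^\beta},\qquad t\ge0,\quad(j,i)\in\Ar.
\end{equation}
\end{defn}

For constant $h$ this is the condition of \cite{Source}.

To define the exponent, we regard the arcs as letters acting on a token placed on $\V$. The letter $(j,i)$ moves a token from $i$ to $j$ and does nothing to a token elsewhere. A word $w$, read from left to right, thus defines a map $f_w:\V\to\V$. The \emph{rank} of a map is the size of its range.

\begin{defn}[Cost matrices]
A \emph{cost matrix} is a matrix $A\in[0,N]^{\V\times\V}$ with exactly one zero in each row. We denote by $f_A(i)$ the position of the zero in row $i$, and set
\[
(A\odot B)(i,j):=\min_k\{A(i,k)+B(k,j)\},\qquad A^+:=\min_{k\ge1}A^{\odot k}=\min_{1\le k\le N}A^{\odot k},
\]
with entrywise minima. For a word $w$, possibly empty, let $C_w(i,j)$ be the least number of letters that must be inserted into $w$ to obtain a word sending $i$ to $j$. If this number exceeds $N$ or does not exist, put $C_w(i,j)=N$. Let $\M$ be the set of all matrices $C_w$.
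\end{defn}

A product of cost matrices is a cost matrix, and $f_{A\odot B}=f_B\circ f_A$. Moreover, $C_{ww'}=C_w\odot C_{w'}$. Hence $\M$ is a finite semigroup of integer matrices, generated by the words of length at most one.

\begin{defn}[Iteration]
Let $A$ be a cost matrix such that $f_A$ is idempotent and nonconstant, with range $R$. A number $\sigma\ge0$ is \emph{admissible} for $A$ if $\sigma<A^+(a,b)$ for all distinct $a,b\in R$. In this case we set
\begin{equation}\label{iter}
A^{[\sigma]}(i,j):=\min\Big\{A^+(i,a_0)+\sum_{l=1}^m\big(A^+(a_{l-1},a_l)-\sigma\big)+A^+(a_m,j)\Big\},
\end{equation}
the minimum being over $m\ge0$ and distinct $a_0,\dots,a_m\in R$. This is a cost matrix with the same map as $A$.
\end{defn}

\begin{defn}[The exponent $\kappa$]\label{kappa}
Let $\Pc_0=\M\times\{0\}$. Let $\Pc_{k+1}$ consist of $\Pc_k$ and of all pairs
\[
\big(U\odot A^{[\sigma]}\odot W,\ s+\sigma\big),
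\]
where $(A,s)\in\Pc_k$, the map $f_A$ is idempotent and nonconstant, $\sigma$ is admissible for $A$, and each of $U,W$ belongs to $\M$ or is absent. We define
\[
\kappa=\kappa(\G):=\sup\{s:(A,s)\in\Pc_{N-1}\}.
\]
\end{defn}

Each $\Pc_k$ is stable under multiplying the matrix on either side by elements of $\M$. Informally, $(A,s)$ is a schedule of duration $\eps^{-s}$ which takes a token from $i$ to $j$ with probability about $\eps^{A(i,j)}$. Formula \eqref{iter} describes $\eps^{-\sigma}$ repetitions of it.

\subsection{Properties of the exponent}

For small $\eps>0$ we write $\ell=\ln(1/\eps)$. The notation $X\lesssim Y$ means that $X\le\ell^pY$ for all small $\eps$, with $p$ independent of $\eps$. Inequalities between vectors or matrices are entrywise, and $\eps^A$ is the matrix with entries $\eps^{A(i,j)}$.

An \emph{$\eps$-protocol} of duration $L$ is a family of piecewise constant rates $a_{ij}:[0,L]\to[\eps,1]$, $(j,i)\in\Ar$. Its \emph{propagator} is the stochastic matrix $\Phi$ such that $x(L)=\Phi x(0)$ for the solutions of
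\begin{equation}\label{undelayed}
\dot x_i=\sum_{j\in\Nb_i}a_{ij}(t)(x_j-x_i).
\end{equation}
Equivalently, $\Phi$ is the transition matrix of a token that jumps from $i$ to $j\in\Nb_i$ at rate $a_{ij}(L-t)$.

\begin{lem}\label{realize}
Let $(A,s)\in\Pc_k$. For all small $\eps$ there is an $\eps$-protocol of duration at least $\eps^{-s}$ with $\Phi\lesssim\eps^A$.

In particular, for $0<s<\kappa$ there are a nonconstant idempotent map $\pi$ and $\zeta>0$ such that, for all small $\eps$, some $\eps$-protocol of duration at least $\eps^{-s}$ satisfies
\begin{equation}\label{hold}
\Phi(i,\pi(i))\ge1-\eps^\zeta,\qquad i\in\V.
\end{equation}
\end{lem}

\begin{proof}
Concatenating protocols multiplies their propagators, and $\eps^A\eps^B\le N\eps^{A\odot B}$. It therefore suffices to treat words of length at most one and the iteration.

For the empty word, use the rate $\eps$ on all arcs for one unit of time. For a letter $g=(j_0,i_0)$, use the rate $1$ on $g$ and $\eps$ elsewhere, for a time $N\ell$. In both cases the probability of at least $m$ jumps of rate $\eps$ is $\lesssim\eps^m$, for $m\le N$. This settles the empty word. For $g$, a token that never jumps either agrees with $f_g$ or sits at $i_0$, and the latter has probability at most $\eps^N$. Suppose instead that it goes from $i$ to $j$ with at least one jump, $m$ of its jumps having rate $\eps$. Erasing loops gives a walk of positive length from $i$ to $j$ that uses $g$ at most once. If it does not use $g$, we can place $g$ at a moment when the walk is not at $i_0$. Either way $C_g(i,j)\le m$, which proves the bound.

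Now let $\Psi\lesssim\eps^A$ come from a protocol of duration at least $\eps^{-s}$, let $\sigma$ be admissible for $A$, and let $(Z_m)$ be the Markov chain with matrix $\Psi$. For some $\zeta>0$, each step ends outside $R$ with probability at most $\eps^\zeta$. Fix an integer $n_0\ge N/\zeta$. Then
\[
\Gamma(i,j):=\sum_{m\ge1}\PP_i(Z_m=j,\ Z_1,\dots,Z_{m-1}\notin R)\le\sum_{m=1}^{n_0}\Psi^m(i,j)+2\eps^N\lesssim\eps^{A^+(i,j)}.
\]
Repeat the protocol $n=n_0+\lceil\eps^{-\sigma}\rceil$ times. With probability at least $1-\eps^N$, the sequence $Z_1,\dots,Z_{n-1}$ meets $R$. Let $a_0$ be its first element in $R$, and let $a_{l+1}$ be its first element in $R$ after the last occurrence of $a_l$, if there is one. The resulting vertices $a_0,\dots,a_m$ are distinct. Summing over the times of these last occurrences gives
\[
\Psi^n(i,j)\le\eps^N+\sum_{m,\,a_0,\dots,a_m}\Gamma(i,a_0)\Big(\prod_{l=1}^m n\Gamma(a_{l-1},a_l)\Big)\Gamma(a_m,j)\lesssim\eps^{A^{[\sigma]}(i,j)}.
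\]

For \eqref{hold}, take a pair in $\Pc_{N-1}$ with second component larger than $s$, drop its outer factors $U,W$, and apply the first assertion.
\end{proof}

\begin{prop}\label{values}
\begin{enumerate}
\item[(a)] If $n_*$ is the largest size of a strongly connected component, then $1\le\kappa\le\min\{\gamma_c,n_*\}$. In particular $\kappa\le\gamma_r$, and $\kappa=1$ if $\G$ is acyclic.
\item[(b)] The number $\kappa$ is rational. It is the largest value of finitely many linear programs which can be constructed from $\G$.
\item[(c)] For the directed cycle, $\kappa=\frac{N-1}2$ if $N$ is odd, and $\kappa=\frac N2-1+\frac2N$ if $N$ is even.
\end{enumerate}
\end{prop}

\begin{proof}
The upper bounds rest on the following criterion. Suppose that, for some $L=L(\eps)>0$ and a constant $c>0$, all $\eps$-protocols of duration $L$ satisfy
\begin{equation}\label{overlap}
\sum_k\min\{\Phi(i,k),\Phi(j,k)\}\ge cL\eps^\mu,\qquad i,j\in\V.
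\end{equation}
Then each time interval of length $L$ multiplies $\max_i x_i-\min_i x_i$ by at most $1-cL\eps^\mu$. This contradicts \eqref{hold} if $s>\mu$, so $\kappa\le\mu$. By coupling, the left side of \eqref{overlap} is at least the probability that independent tokens started at $i$ and $j$ meet.

(a) Every $\sigma\in[0,1)$ is admissible for $C_\emptyset$, so $\kappa\ge1$. In unit time a token follows any prescribed possible route of $m<N$ jumps, and then stays, with probability at least $c\eps^m$. This gives \eqref{overlap} with $L=1$ and $\mu=\gamma_c$. It also shows that, in unit time and with probability at least $c\eps^{n_*}$, a token outside the component of the root leaves its component forever. Two tokens in the component of the root cannot leave it, and they meet in unit time with at least this probability. Thus \eqref{overlap} holds with $L=C\eps^{-n_*}$ and $\mu=n_*$.

(b) There are finitely many choices for the number $k\le N-1$ of iterations and for the factors from $\M$. Fix one for which the iterations are defined; this does not depend on their parameters $\sigma_1,\dots,\sigma_k$. All matrix entries that occur are minima of finitely many affine functions of the parameters, with integer coefficients. Admissibility is therefore a finite system of linear inequalities, satisfied at the origin. The supremum of $\sigma_1+\dots+\sigma_k$ is unchanged if the strict inequalities are relaxed, and it is finite by (a).

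(c) By (a) we may assume $N\ge3$. Let $\V=\mathbb Z_N$, with tokens moving from $i$ to $i+1$, and let $m=\lfloor N/2\rfloor$. Place two markers at $0$ and $m$. Let $w$ be the word that advances them alternately by one step, starting with the one at $m$, until both have made a full turn. The two gaps between the markers are always at least $N-m-1$, and $f_w$ is idempotent with range $\{0,m\}$. Put $\sigma=0$ for odd $N$ and $\sigma=1/m$ for even $N$, and let
\[
A=C_\emptyset^{[\sigma]}\odot C_w=\big((1-\sigma)C_\emptyset\big)\odot C_w.
\]
Then $A^+$ is the least cost of moving a token through repetitions of a pause followed by $w$, where an extra step costs $1-\sigma$ during a pause and $1$ otherwise. A token strictly between the markers moves only by extra steps. Hence the number of extra steps in a passage from one marker to the other is at least the size of that gap at any moment of the passage. For even $N$, a passage that uses a pause thus costs at least $m(1-\sigma)=N-m-1$. Every other passage also costs at least $N-m-1$. A second iteration gives $\kappa\ge\sigma+N-m-1$, which is the stated value.

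For odd $N$ the reverse inequality follows from $\gamma_c=m$. For even $N$, we show that two independent tokens meet within time $L=\eps^{-1/m}+1$ with probability at least $c\eps^{m-1}$. Once a gap is at most $m-1$, they meet with such a probability in unit time. So suppose that both gaps equal $m$. If the second token jumps before time $\eps^{-1/m}$ with probability at least $1/2$, apply the previous observation at the first jump of either token. Otherwise the second token stays with probability at least $1/2$, while the first makes $m$ jumps with probability at least $c(\eps^{1-1/m})^m=c\eps^{m-1}$. Thus \eqref{overlap} holds with $\mu=m-1+1/m$.
\end{proof}

\begin{ex}
The equality $\kappa=\gamma_r$ occurs for every depth $\gamma$. On $\{0,\dots,\gamma\}$ take the arcs $(i-1,i)$ for $1\le i\le\gamma$ and $(i+1,i)$ for $1\le i<\gamma$. The word $w=(2,1)(3,2)\cdots(\gamma,\gamma-1)$ fixes $0$ and sends all other vertices to $\gamma$. Since $C_w^+(\gamma,0)\ge\gamma$ and $C_w^+(0,\gamma)=N$, we get $\kappa=\gamma$.
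\end{ex}

\section{The first-order alignment model}\label{s3}

The opinions $x_i(t)\in\R^d$ evolve according to
\begin{equation}\label{HKm}
\dot x_i(t)=\sum_{j\in\Nb_i}b_{ij}(t)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad t>0,
\end{equation}
where
\begin{equation}\label{rates}
b_{ij}(t)=\frac{\alpha_{ij}(t)}{N-1}\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big).
\end{equation}
The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable. The delays are continuous and satisfy, for a window function $h$,
\begin{equation}\label{delay}
0\le\tau_{ij}(t)\le h(t).
\end{equation}
Continuous initial data are given on $[-\tau_0,0]$, where $\tau_0=\sup_{t\ge0}(h(t)-t)<\infty$. Solutions are locally absolutely continuous on $[0,\infty)$ and satisfy the equation almost everywhere.

\begin{defn}[Consensus]
A solution converges to consensus if its diameter $d(t)=\max_{i,j}|x_i(t)-x_j(t)|$ tends to $0$.
\end{defn}

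\begin{thm}\label{main}
Let $\G$ be rooted, let $\kappa$ be as in Definition~\ref{kappa}, and let $\beta\ge0$. Let $\psi:\R^d\times\R^d\to\R$ be positive, bounded and continuous.
\begin{enumerate}
\item[(i)] Suppose that $\beta\kappa<1$ and that \eqref{PE} and \eqref{delay} hold with a window function $h$. Then every solution of \eqref{HKm} converges to consensus. For every $\nu\in(0,1-\beta\kappa)$ it satisfies $d(t)\le e^{-t^\nu}$ for all large $t$.
\item[(ii)] If $\beta\kappa>1$, there are $c>0$, weights with $c(1+t)^{-\beta}\le\alpha_{ij}(t)\le1$, and a solution of \eqref{HKm} with zero delays such that $\inf_{t\ge0}d(t)>0$.
\item[(iii)] If $\beta\kappa\le1$ and $\nu>1-\beta\kappa$, there are weights as in (ii) and a solution with zero delays such that $d(t)\ge e^{-t^\nu}$ for all large $t$.
\end{enumerate}
\end{thm}

\begin{oss}
The weights in (ii) and (iii) satisfy \eqref{PE} for every constant window. If $\kappa<\gamma_r$, part (i) strictly enlarges the range $\beta\le1/\gamma_r$ of \cite[Theorem 3.1]{Source}. If $\kappa=\gamma_r$, part (ii) shows that this range is optimal. In the latter case the endpoint $\beta=1/\kappa$ is covered by \cite{Source} for constant $h$, but not by our argument.
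\end{oss}

\begin{oss}
The condition $h(t)=o(\ln t)$ cannot be relaxed to $O(\ln t)$. Take two mutually connected agents, $\psi\equiv1$, $s_0=0$ and $s_{n+1}=s_n+1+2\ln(n+2)$. On $[s_n+1,s_{n+1}]$ let both weights be $1$ and both delays be $t-s_n$. Elsewhere let the weights vanish and interpolate the delays. Then \eqref{PE} holds with $\beta=0$ and windows of length $2$. Between $s_n$ and $s_{n+1}$ the diameter is multiplied by $1-2(n+2)^{-2}$, so a nonzero diameter does not tend to $0$.
\end{oss}

\subsection{Proof of the consensus result}

We begin with a model of random words. Fix words $g_1,\dots,g_n$, each of length at most one. Let $\omega$ be a Poisson process on $[0,n]\times\Ar$ with intensity $\lambda\,dz$, where $dz$ is the product of Lebesgue and counting measure. Each point of $\omega$ places a letter at a time. We also place $g_k$ at time $k-\frac12$.

A \emph{block} is a subinterval $J$ of $[0,n]$ with integer endpoints, and $|J|$ is its length. We call it empty if $|J|=0$. Let $f_J=f_J(\omega)$ be the map of the word read in $J$. Enlarging a block cannot increase the rank of its map.

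\begin{prop}\label{coalesce}
Let $\mu>\kappa$ and $\lambda=\eps$. If $\eps$ is small enough, depending only on $\G$ and $\mu$, and $n\ge\eps^{-\mu}$, then $f_{[0,n]}$ is constant with probability larger than $1/2$, for every choice of $g_1,\dots,g_n$.
\end{prop}

It is enough to consider $\kappa<\mu<N$ and $n=\lceil\eps^{-\mu}\rceil$, which we assume in the next three lemmas. All their estimates are uniform in the $g_k$ and in the blocks. We call a quantity \emph{negligible} if it is at most $Ce^{-c\ell^2}$, with $C,c>0$ depending only on $\G$, and an event negligible if its probability is. This property survives multiplication by a fixed power of $1/\eps$.

For blocks $I\subset J$ we define the sensitivity
\[
S(I,J):=\#\{z\in\omega\cap(I\times\Ar):f_J(\omega-z)\ne f_J(\omega)\}+\lambda\int_{I\times\Ar}\mathbf 1\{f_J(\omega+z)\ne f_J(\omega)\}\,dz,
\]
and put $S(J)=S(J,J)$. The quantity $S(I,J)$ is additive in $I$ and nonincreasing in $J$, so $S(J)$ is subadditive. Its second moment is bounded by a power of $1/\eps$ when $\lambda\le2\eps$. Hence negligible events contribute negligibly to its expectation. We shall use the Mecke equation \cite[Theorem 4.1]{LP}: for measurable $G\ge0$,
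\[
\EE\sum_{z\in\omega}G(\omega-z,z)=\lambda\int\EE\,G(\omega,z)\,dz.
\]

\begin{lem}\label{sens}
There is $p=p(\G)\ge1$ such that, for all $\lambda\in[\eps,2\eps]$ and all blocks $J$, the event $S(J)>\ell^p$ is negligible.
\end{lem}

\begin{proof}
For unit blocks this follows from the Poisson tail bound. We prove it for the blocks with $\PP(\rk f_J\ge\varrho)\ge1/2$, by downward induction on $\varrho$. The case $\varrho=N+1$ is void, and $\varrho=1$ covers all blocks.

Starting from the left, cut $J$ into shortest nonempty blocks whose map has rank at most $\varrho$ with probability larger than $1/2$, and a remainder. The induction hypothesis applies to the remainder, and to each of these blocks with its last unit removed, unless they are empty. Collect the blocks into consecutive groups $J_1,\dots,J_m$ of $\lceil\ell^2\rceil$ blocks each, and let $J_{m+1}$ be what is left of $J$. By subadditivity and independence there is a power $B\ge1$ of $\ell$ such that, outside a negligible event,
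\[
S(J_l)\le B\quad(l\le m+1),\qquad\rk f_{J_l}\le\varrho\quad(l\le m).
\]
For $2\le l\le m-1$ put $\hat J_l=J_{l-1}\cup J_l\cup J_{l+1}$ and
\[
X_l=S(J_l,\hat J_l)\le S(J_l),\qquad\mathcal D_l=\{\rk f_{\hat J_l}<\varrho\}.
\]
Within each residue class of $l$ modulo $3$, the events $\mathcal D_l$ are independent, and with probability at least $1/2$ none occurs. Hence $\sum_l\PP(\mathcal D_l)\le3\ln2<3$.

Let $\mathcal R_l$ be the event that $f_{J_{l-1}}$ and $f_{J_{l+1}}$ have rank at most $\varrho$. Suppose that $\omega\in\mathcal R_l$, that $z\in J_l\times\Ar$, and that neither $\omega$ nor $\omega+z$ lies in $\mathcal D_l$. We claim that $f_{\hat J_l}(\omega)=f_{\hat J_l}(\omega+z)$. The ranges of $f_{J_{l-1}}$ and $f_{J_{l+1}}$ both have exactly $\varrho$ elements. For both configurations, tokens placed on the first range are carried bijectively onto the second. The tokens occupy distinct vertices, so the letter $z$ moves at most one of them. The other $\varrho-1$ keep their destinations, and therefore so does the last one. This proves the claim.

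Write $\mathcal C_z$ for the event that adding $z$ changes $f_{\hat J_l}$. The claim and two applications of the Mecke equation give, with integrals over $J_l\times\Ar$,
\begin{align*}
\EE[X_l\mathbf 1_{\mathcal R_l}]&=2\lambda\int\PP(\mathcal C_z\cap\mathcal R_l)\,dz\\
&\le2\lambda\int\big(\PP(\mathcal C_z,\ \omega\in\mathcal D_l)+\PP(\mathcal C_z,\ \omega+z\in\mathcal D_l)\big)\,dz=2\,\EE[X_l\mathbf 1_{\mathcal D_l}].
\end{align*}
Thus $\EE X_l\le2B\,\PP(\mathcal D_l)$ up to a negligible term, and $\sum_l\EE X_l\le7B$.

Within a residue class the variables $Y_l=\min\{X_l/B,1\}$ are independent, so $\EE\exp(\sum Y_l)\le e^{7(e-1)}$. Their sum therefore exceeds $\ell^2$ with negligible probability. Outside a negligible event we conclude that $S(J)\le3B+\sum_lX_l\le3B+3B\ell^2$.
\end{proof}

For matrices $\Phi_1,\dots,\Phi_n$ and $A_1,\dots,A_n$, and a block $J=[a,b]$, we write $\Phi_J=\Phi_{a+1}\cdots\Phi_b$ and $A_J=A_{a+1}\odot\dots\odot A_b$.

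\begin{lem}\label{reliable}
Suppose that, for $\lambda=\eps$, the map $f_{[0,n]}$ is nonconstant with probability at least $1/2$. For small $\eps$ there are $A_1,\dots,A_n\in\M$ and stochastic matrices $\Phi_1,\dots,\Phi_n$ such that the map of $A_{[0,n]}$ is nonconstant and
\begin{equation}\label{rel}
\Phi_k\gtrsim\eps^{A_k},\qquad\Phi_k(i,j)\ge\eps^N,\qquad\Phi_J(i,f_{A_J}(i))\ge\tfrac34
\end{equation}
for all $k,i,j$ and all nonempty blocks $J$.
\end{lem}

\begin{proof}
Let $\eps'=\eps/(20\ell^p)$, with $p$ from Lemma~\ref{sens}. Raise the intensity from $\eps$ to $\eps+\eps'$ by adding independent points to $\omega$, and call the final process $\omega'$. Let $S_\lambda(J)$ be the sensitivity when the intensity has reached $\lambda$. Counting the changes of $f_J$ during this procedure, we get
\[
\PP\big(f_J(\omega')\ne f_J(\omega)\mid\omega\big)\le\frac1\eps\int_\eps^{\eps+\eps'}\EE[S_\lambda(J)\mid\omega]\,d\lambda\le\frac1{20}+Y_J,
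\]
where $Y_J\ge0$ has negligible expectation by Lemma~\ref{sens}.

Let $\mathcal F$ be the $\sigma$-field generated by the words of $\omega$ on the $2n$ half-unit intervals. It records the order of the letters but not their exact times. By Markov's inequality and a union bound, $\mathcal F$ has an atom on which $f_{[0,n]}(\omega)$ is nonconstant, each of these words has at most $\ell^2$ letters, and $\EE[Y_J\mid\mathcal F]\le1/20$ for all $J$. We condition on this atom. Distinct unit blocks remain independent.

Let $w_k$ be the word of $\omega$ on $[k-1,k]$, including $g_k$, and let $A_k=C_{w_k}$. Let $\Phi^0_k(i,j)$ be the conditional probability that $f_{[k-1,k]}(\omega')$ sends $i$ to $j$. Then $\Phi^0_J(i,f_{A_J}(i))\ge9/10$.

In a half-unit interval with $l$ old letters, the old times are uniform order statistics. The probability that exactly $m$ prescribed letters are added, at prescribed places in the word, is therefore
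\[
e^{-\eps'|\Ar|/2}\Big(\frac{\eps'}2\Big)^m\frac{l!}{(l+m)!}\gtrsim\eps^m,\qquad m<N.
\]
Hence $\Phi_k^0(i,j)\gtrsim\eps^{A_k(i,j)}$ whenever $A_k(i,j)<N$. Since $n\eps^N\to0$, the matrices $\Phi_k(i,j)=(1-N\eps^N)\Phi^0_k(i,j)+\eps^N$ satisfy \eqref{rel}.
\end{proof}

Under \eqref{rel}, the map and the rank of a block $J$ will mean those of $f_{A_J}$. We say that a pair $(A,s)$ \emph{fits} $J$ if $f_A=f_{A_J}$ and $\Phi_J\gtrsim\eps^A$.

\begin{lem}\label{extract}
Assume \eqref{rel} and let $2\le\varrho\le N$. Every nonempty block $J$ of rank at least $\varrho$ is fitted by a pair $(A,s)\in\Pc_{N+1-\varrho}$ with $\eps^{-s}\gtrsim|J|$.
\end{lem}

\begin{proof}
The pair $(A_J,0)$ fits $J$. Indeed, a path realizing $A_J(i,j)$ has at most $N$ steps of positive cost, and each stretch of zero cost contributes a factor of at least $3/4$. It follows that a pair fitting a sub-block of $J$ yields, after multiplication by elements of $\M$, a pair that fits $J$, with the same $s$ and in the same class $\Pc_k$. So it suffices to fit a sub-block with $\eps^{-s}\gtrsim|J|$.

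We use downward induction on $\varrho$, the case $\varrho=N+1$ being void. We may assume that $J$ has rank exactly $\varrho$.

\emph{Step 1: marked points.} Cut $J$ from the left into shortest nonempty blocks of rank $\varrho$, called pieces, and a remainder. The remainder, and each piece with its last unit removed, is empty or has rank larger than $\varrho$. Hence every piece, and a nonempty remainder, is fitted by a pair in $\Pc_{N-\varrho}$ with $\eps^{-s}\gtrsim$ its length. We are done if the first piece or the remainder has length at least $|J|/3$.

Otherwise, classify the pieces other than the first by the dyadic size of their length, by their map, and by the map of the part of $J$ preceding them. There are $O(\ell)$ classes. One class consists of $q$ pieces with lengths in $[\Lambda,2\Lambda)$, where $q\Lambda\gtrsim|J|$. Mark their left endpoints.

Let $R$ be the range of the common preceding map, so that $|R|=\varrho$. The map of a block between two distinct marked points fixes $R$ pointwise and has rank $\varrho$. Its fibers are those of the common map of the pieces, because the block begins with such a piece. Therefore all these blocks have the same idempotent map $\pi$, with range $R$.

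\emph{Step 2: one pair fits many blocks.} Color each pair $t<t'$ of marked points by $A_{[t,t']}\in\M$. By Ramsey's theorem there is $q_0=q_0(\G)$ such that any $q_0$ marked points contain four points $t_1<t_2<t_3<t_4$ whose six pairs have the same color $E$. Then $E\odot E=E$ and $f_E=\pi$. The block $[t_2,t_3]$ is fitted by some $(B,s)\in\Pc_{N-\varrho}$ with $\eps^{-s}\gtrsim\Lambda$, so $(E\odot B\odot E,s)$ fits $[t_1,t_4]$.

Successive groups of $q_0$ marked points give $\lfloor q/q_0\rfloor$ disjoint blocks of this kind. The entries of their matrices $\Phi$ lie in $[\eps^N,1]$. Sort these blocks by the dyadic sizes of all entries, and let $K_1,\dots,K_{q'}$, from left to right, be a largest class. Then $q\lesssim q'+1$. If $q'<2N+2$, we have $\Lambda\gtrsim|J|$ and a single piece suffices. We thus assume $q'\ge2N+2$. A single pair
\[
(A,s)\in\Pc_{N-\varrho},\qquad A=E\odot B\odot E,\qquad q'\eps^{-s}\gtrsim|J|,
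\]
fits all the blocks $K_l$.

\emph{Step 3: transitions accumulate.} Let $I$ be a block with marked endpoints which contains $k$ of the $K_l$. We claim that
\begin{equation}\label{accum}
\Phi_I(a,b)\gtrsim k\,\eps^{A(a,b)}\qquad\text{for distinct }a,b\in R.
\end{equation}
Start the Markov chain with the given transition matrices from $a$, at the left end of $I$. Let $K_l\subset I$. The chain is at $a$ at the left end of $K_l$ with probability at least $3/4$. If it is outside $\pi^{-1}(a)$ at some marked point up to that time, then, by \eqref{rel} applied at the first such point, it misses $a$ with conditional probability at least $3/4$. Such an exit thus has probability at most $1/3$.

Consider the event that there is no such exit, that the chain is at $a$ at the left end of $K_l$, and that it is at $b$ at the right ends of $K_l$ and of $I$. Its probability is at least $\frac5{12}\cdot\Phi_{K_l}(a,b)\cdot\frac34$. These events are disjoint for different $l$, which proves \eqref{accum}.

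In particular $q'\eps^{A(a,b)}\le\ell^{p'}$ for some fixed $p'\ge0$. Define $\sigma\ge0$ by $\eps^{-\sigma}=\max\{1,q'/(2\ell^{p'})\}$. Then $\sigma<A(a,b)$ for all distinct $a,b\in R$, and $\eps^{-s-\sigma}\gtrsim|J|$.

\emph{Step 4: iteration.} The matrix $E=E^{\odot(N+2)}$ has integer entries not exceeding $N$. An optimal path for this product therefore has a step of zero cost among its first $N+1$ steps, and that step ends in $R$. Hence
\[
E(i,j)=\min_{a\in R}\{E(i,a)+E(a,j)\}.
\]
Since $A=E\odot B\odot E$, optimal paths for the powers of $A$ can be chosen with all intermediate vertices in $R$. It follows that $\sigma$ is admissible for $A$.

Expand each term of \eqref{iter} into such a path. Subtracting $\sigma$ from every step between distinct vertices of $R$, other than the first and the last step of the whole path, subtracts at least as much as \eqref{iter} does. The reduced costs are positive, so loops can be erased. We obtain distinct $a_0,\dots,a_m\in R$ with
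\[
A^{[\sigma]}(i,j)\ge A(i,a_0)+\sum_{l=1}^m\big(A(a_{l-1},a_l)-\sigma\big)+A(a_m,j).
\]
Split the interval between $K_1$ and $K_{q'}$ into $N$ blocks with marked endpoints, each containing at least $q'/(4N)$ of the $K_l$. Let the chain go from $i$ to $a_0$ on $K_1$, from $a_{l-1}$ to $a_l$ on the $l$-th of these blocks for $l\le m$, from $a_m$ to $a_m$ on the remaining ones, and from $a_m$ to $j$ on $K_{q'}$. By \eqref{accum} and $q'\ge\eps^{-\sigma}$, this has probability $\gtrsim\eps^{A^{[\sigma]}(i,j)}$. Thus $(A^{[\sigma]},s+\sigma)\in\Pc_{N+1-\varrho}$ fits the block spanned by $K_1,\dots,K_{q'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{coalesce}]
If the conclusion fails, Lemma~\ref{reliable} and Lemma~\ref{extract} with $\varrho=2$ give $(A,s)\in\Pc_{N-1}$ such that $\eps^{-\mu}\le n\lesssim\eps^{-s}\le\eps^{-\kappa}$. This is impossible for small $\eps$.
\end{proof}

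We now pass to the linear delayed system
\begin{equation}\label{lin}
\dot x_i(t)=\sum_{j\in\Nb_i}a_{ij}(t)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big),\qquad a_{ij}\ge0,\quad\sum_{j\in\Nb_i}a_{ij}\le K,
\end{equation}
with measurable rates. Scalar solutions obey the maximum principle. Indeed, if $M$ bounds the initial history from above and $\delta>0$, then $\dot x_i\le K(M+\delta-x_i)$ until some component reaches $M+\delta$, so this level is never reached. By projection, vector solutions stay in the convex hull of their initial history. For a scalar solution, $\osc I$ denotes the maximum minus the minimum of $x_i(t)$ over $i\in\V$ and $t\in I$.

\begin{prop}\label{contract}
Let $\kappa<\mu<N$. There is $\eps_0=\eps_0(\G,\mu)>0$ with the following property. Let $T,K>0$, let $0<\eps\le\min\{\eps_0,\frac12e^{-KT}\}$, and put $L=T\eps^{-\mu}$. Let $x$ be a scalar solution of \eqref{lin} on $[0,L]$, with continuous history on $[-T,0]$ and delays in $[0,T]$. Suppose that
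\[
\int_t^{t+T}a_{ij}(s)\,ds\ge2\eps e^{KT},\qquad0\le t\le L-T,\quad(j,i)\in\Ar.
\]
Then $\osc[L-T,L]\le\big(1-\frac18e^{-6NKT}\big)\osc[-T,0]$.
\end{prop}

\begin{proof}
We may assume that the history has minimum $0$ and maximum $1$, so that $0\le x\le1$. Put
\[
H=2NT,\qquad t_n=2T+nH,\qquad\theta=\tfrac12e^{-3KH},
\]
and let $m$ be the largest integer with $t_{m+1}\le L$. Thus $m\sim\eps^{-\mu}/(2N)$ as $\eps\to0$. Define
\[
u_i=\min\{1,x_i/\theta\},\qquad u_i'=\min\{1,(1-x_i)/\theta\}.
\]
For $1\le n\le m$, let $U_n$ be the set of vertices $i$ such that $u_i<1$ somewhere on $[t_{n-1}-2T,t_{n+1}]$. Define $U_n'$ in the same way from $u'$. This interval has length at most $3H$, and both $x_i$ and $1-x_i$ satisfy $\dot y\ge-Ky$. Hence $U_n\cap U_n'=\emptyset$.

We shall construct vectors $y^n$ which, up to small errors, lie below $u$ and above the state of a noisy copying process. The same construction applies to $u'$.

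\emph{Step 1: barriers.} For $y\in\R^N$ and $\delta\in[0,1]$, let
\[
F_i^\delta(y)=(1-\delta)\min_{j\in\cN_i}y_j+\delta\max_{j\in\cN_i}y_j.
\]
This expression is nondecreasing in $y$ and in $\delta$, and commutes with adding a constant to $y$. By variation of constants on $[t-T,t]$, for $t\ge2T$ the value $x_i(t)$ is an average of $x_i(t-T)$ and of values $x_j(s)$ with $j\in\Nb_i$ and $s\in[t-2T,t]$. The former has weight at least $e^{-KT}\ge2\eps$, and each $j\in\Nb_i$ has total weight at least $2\eps$. Jensen's inequality gives
\begin{equation}\label{harnack}
u\ge y\ \text{ on }[t-2T,t]\quad\Longrightarrow\quad u_i(t)\ge F_i^{2\eps}(y),
\end{equation}
with strict inequality if $u_i(t-T)>y_i$.

Call $y\in[0,1]^N$ a \emph{barrier on $U$} if $y_i=1$ for $i\notin U$ and $y_i\le F_i^\eps(y)$ for $i\in U$. The indicator of $\V\setminus U$ is a barrier, and a supremum of barriers is a barrier.

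Let $y^1$ be the indicator of $\V\setminus U_1$. Given a barrier $y^n$ on $U_n$, let $\tilde y$ be obtained from it by raising the components outside $U_{n+1}$ to $1$. Define
\[
z^{(0)}=\tilde y,\qquad z_i^{(l+1)}=(1-\eps)\tilde y_i+\eps\max_{j\in\cN_i}z_j^{(l)}.
\]
These vectors increase to a fixed point $z\in[0,1]^N$ of the recursion, and $z-z^{(l)}\le\eps^l$. Let $y^{n+1}$ be the largest barrier on $U_{n+1}$ lying below $z$.

\emph{Step 2: the solution stays above the barriers.} We show that
\begin{equation}\label{above}
u\ge y^n-n\eps^N\quad\text{on }[t_n-2T,t_{n+1}],\qquad1\le n\le m.
\end{equation}
This is clear for $n=1$. Assume it for some $n<m$, and put $\delta=n\eps^N$. By the definition of $U_{n+1}$, we have $u\ge\tilde y-\delta$ on the same interval. If $\tilde y_i=1$, then $z_i^{(l)}=1$ for all $l$. Otherwise $\tilde y_i\le F_i^\eps(\tilde y)\le F_i^\eps(z^{(l)})$, and therefore $z_i^{(l+1)}\le F_i^{2\eps}(z^{(l)})$. By \eqref{harnack} and induction on $l$,
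\[
u\ge z^{(l)}-\delta\quad\text{on }[t_n+2T(l-1),t_{n+1}],\qquad0\le l\le N.
\]
Taking $l=N$, we get $u\ge y^{n+1}-(n+1)\eps^N$ on $[t_{n+1}-2T,t_{n+1}]$.

Let $\Delta$ be the maximum of $y_i^{n+1}-u_i(t)$ over all $i$ and $t\in[t_{n+1}-2T,t_{n+2}]$, and suppose that $\Delta>(n+1)\eps^N$. Take $(i,t)$ attaining it with $t$ minimal. Then $t>t_{n+1}$ and $i\in U_{n+1}$. The strict form of \eqref{harnack} gives
\[
u_i(t)>F_i^{2\eps}(y^{n+1})-\Delta\ge y_i^{n+1}-\Delta,
\]
a contradiction. This proves \eqref{above}.

\emph{Step 3: a copying process stays below the barriers.} Put $\lambda=\eps/N^4$. We define an auxiliary process $\xi\in[0,1]^N$, with its own time, starting from $\xi^1=y^1$. It follows the equation
\[
\dot\xi_i=\lambda\sum_{j\in\Nb_i}(\xi_j-\xi_i),
\]
except that one vertex is visited at the midpoint of each unit of time, in cyclic order. The passage from $\xi^n$ to $\xi^{n+1}$ is a phase of duration $N^3$. In this phase, a visit to $i$ replaces $\xi_i$ by $\min_{\cN_i}\xi$ if $i\in U_{n+1}$, by $\max_{\cN_i}\xi$ if $i\in U'_{n+1}$, and does nothing otherwise. We claim that
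\begin{equation}\label{below}
\xi^n\le y^n+n(N\eps)^N,\qquad1\le n\le m.
\end{equation}
Assume this for some $n<m$, put $\delta=n(N\eps)^N$, and consider the next phase. For $i\in U_{n+1}$, visits can only lower $\xi_i$, and $|\Nb_i|\lambda N^3\le\eps$. Thus, for numbers $a\le b$ and times $s\le t$ in the phase,
\begin{equation}\label{drift}
\xi_i(s)\le a,\quad\xi_j\le b\text{ on }[s,t]\text{ for all }j\in\Nb_i\quad\Longrightarrow\quad\xi_i(t)\le(1-\eps)a+\eps b.
\end{equation}

First, $\xi\le z+\delta$ throughout the phase. Otherwise the supremum $\Delta$ of $\xi_i(t)-z_i$ exceeds $\delta$. Outside $U_{n+1}$ we have $\xi_i\le1=z_i$. On $U_{n+1}$, apply \eqref{drift} with $a=\tilde y_i+\delta$ and $b=\max_{\cN_i}z+\Delta$. This gives $\Delta\le(1-\eps)\delta+\eps\Delta$, a contradiction.

Write $y=y^{n+1}$ and $Z=\{i:y_i=z_i\}$, a set containing $\V\setminus U_{n+1}$. By maximality, $y_i=F_i^\eps(y)$ for $i\notin Z$. Moreover, from every vertex one can reach $Z$ by repeatedly passing from a vertex $i$ to a minimizer of $y$ on $\cN_i$. Suppose not, and let $X$ be the set of exceptional vertices at which $y$ is smallest. For $i\in X$, all minimizers on $\cN_i$ are exceptional, so $\min_{\cN_i}y=y_i$. The identity $y_i=F_i^\eps(y)$ then makes $y$ constant on $\cN_i$, and hence $\cN_i\subset X$. Adding a small constant to $y$ on $X$ gives a larger barrier below $z$, which is impossible.

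Let $\Delta(s)\le1$ be the supremum of $(\xi_i(t)-y_i-\delta)_+$ over all $i$ and all $t\ge s$ in the phase. Let $i\notin Z$, and let $j$ minimize $y$ on $\cN_i$. Suppose that $\xi_j\le y_j+\delta+\rho$ from some time $s'\ge s$ on, where $0\le\rho\le\Delta(s)$. The vertex $i$ is visited before time $s'+N$, and from that visit on \eqref{drift} gives
\[
\xi_i\le(1-\eps)(y_j+\delta+\rho)+\eps\Big(\max_{\cN_i}y+\delta+\Delta(s)\Big)\le y_i+\delta+\rho+\eps\Delta(s).
\]
On $Z$ we may take $\rho=0$. Working backwards along the routes to $Z$, which have fewer than $N$ steps, and using $N\eps\le1$, we obtain $\Delta(s+N^2)\le N\eps\Delta(s)$. Applying this $N$ times proves \eqref{below}.

\emph{Step 4: conclusion.} For small $\eps$ we have $2m(N\eps)^N\le1/8$, since $\mu<N$. By \eqref{above} and \eqref{below}, $u\ge\xi^m-\frac18$ on $[t_m,t_{m+1}]$. Since $U_1\cap U_1'=\emptyset$, the vector $1-\xi^1$ lies below the indicator of $\V\setminus U_1'$. The same argument therefore gives $u'\ge1-\xi^m-\frac18$ on that interval.

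Each visit replaces $\xi$ by $\xi\circ f_g$ for a word $g$ of length at most one. List these words in reverse order and add Poisson letters of intensity $\lambda$. If $f$ is the map of the resulting random word, then $\xi_i^m=\EE\,\xi^1_{f(i)}$. Fix $\mu'\in(\kappa,\mu)$. For small $\eps$ we have $(m-1)N^3\ge\lambda^{-\mu'}$, so Proposition~\ref{coalesce} gives $\max\xi^m-\min\xi^m\le\frac12$.

The minima of $u$ and $u'$ on $[t_m,t_{m+1}]$ thus add up to at least $\frac14$. Since $x\ge\theta u$ and $1-x\ge\theta u'$, we get $\osc[t_m,t_{m+1}]\le1-\theta/4$. The maximum principle extends this bound up to time $L$.
\end{proof}

\begin{cor}\label{linear}
Let $x$ be an $\R^d$-valued solution of \eqref{lin} on $[0,\infty)$ with continuous initial data. Suppose that the rates are $\beta$-exciting with window $h$, that \eqref{delay} holds, and that $0<\nu<1-\beta\kappa$. Then $d(t)\le e^{-t^\nu}$ for all large $t$.
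\end{cor}

\begin{proof}
Choose $\mu\in(\kappa,N)$ with $\nu<1-\beta\mu$. For large $t$ let $T=h(t)$. Up to time $t$, the delays are at most $T$, and the integral of each rate over an interval of length $T$ is at least $c(1+t)^{-\beta}$, with $0<c\le1$. Take
\[
\eps=\min\Big\{\eps_0,\frac c2(1+t)^{-\beta}e^{-KT}\Big\}=t^{-\beta+o(1)},\qquad L=T\eps^{-\mu}=t^{\beta\mu+o(1)}.
\]
Apply Proposition~\ref{contract} to the projection of $x$ on any unit vector, on $\lfloor t/(2L)\rfloor$ consecutive intervals of length $L$ ending at $t$. If $D_0$ is the diameter of the initial history, we obtain
\[
d(t)\le D_0\exp\Big(-\tfrac18e^{-6NKT}\Big\lfloor\frac t{2L}\Big\rfloor\Big)=D_0\exp\big(-t^{1-\beta\mu+o(1)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) A solution of \eqref{HKm} solves \eqref{lin} with $a_{ij}=b_{ij}$ and $K=\|\psi\|_\infty$. It stays in a compact set, on which $\psi$ has a positive lower bound. The rates $b_{ij}$ are therefore $\beta$-exciting, and Corollary~\ref{linear} applies.

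(ii), (iii) Fix $0<s<\kappa$, and take $\pi$ and $\zeta$ from Lemma~\ref{realize}. Let $R$ be the range of $\pi$. Fix $\bar\eps\in(0,1)$ such that $\bar\eps^\zeta\le1/12$ and the lemma applies to all $\eps\le\bar\eps$. Starting from $t_0=0$, run on $[t_n,t_{n+1}]$ the protocol of \eqref{hold} with $\eps_n=\bar\eps(1+t_n)^{-\beta}$. Then
\begin{equation}\label{stages}
\bar\eps(1+t)^{-\beta}\le a_{ij}(t)\le1,\qquad t_{n+1}-t_n\ge(1+t_n)^{\beta s}.
\end{equation}
Let $y$ solve \eqref{undelayed}, with $y(0)$ the indicator of one vertex of $R$. Let $d_n$ be the diameter of $y(t_n)$, let $\rho_n$ be the diameter of its restriction to $R$, and put $\delta_n=\eps_n^\zeta$. By \eqref{hold}, $|y_i(t_{n+1})-y_{\pi(i)}(t_n)|\le\delta_nd_n$. Hence
\[
\rho_{n+1}\ge\rho_n-2\delta_nd_n,\qquad d_{n+1}\le\rho_n+2\delta_nd_n.
\]
Since $d_0=\rho_0=1$ and $\delta_n\le1/12$, induction gives $d_n\le2\rho_n$ and $\rho_{n+1}\ge(1-4\delta_n)\rho_n$. Recall that the diameter of $y$ is nonincreasing.

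If $\beta\kappa>1$, choose $s$ with $\beta s\ge1$. Then $1+t_n\ge2^n$ by \eqref{stages}, so $\sum\delta_n<\infty$ and the diameter stays bounded away from zero.

In case (iii), choose $s$ with $0<1-\beta s<\nu$. By \eqref{stages}, only $O(t^{1-\beta s})$ of the times $t_n$ precede $t$. Since $\rho_n\ge(2/3)^n$, the diameter at a large time $t$ is at least $\exp(-Ct^{1-\beta s})$.

It remains to realize $y$ with the given $\psi$. Let $\psi_*>0$ be the minimum of $\psi$ over pairs of points of the closed unit ball, let $c_*=\psi_*/(N-1)$, and let $e_1$ be a unit vector. Then $x_i(t)=y_i(c_*t)e_1$ solves \eqref{HKm} with zero delays and weights
\[
\alpha_{ij}(t)=\frac{\psi_*\,a_{ij}(c_*t)}{\psi(x_i(t),x_j(t))}.
\]
By \eqref{stages} and the boundedness of $\psi$, these weights lie in $[c(1+t)^{-\beta},1]$ for some $c>0$.
\end{proof}

\section{The second-order alignment model}\label{s4}

We finally consider positions and velocities in $\R^d$ governed by
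\begin{equation}\label{CSm}
\dot x_i(t)=v_i(t),\qquad\dot v_i(t)=\sum_{j\in\Nb_i}b_{ij}(t)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),\qquad t>0.
\end{equation}
The rates are given by \eqref{rates}, with $\psi(x,y)=\tilde\psi(|x-y|)$ and measurable weights $\alpha_{ij}\in[0,1]$. The initial data are continuous on $[-\tau_0,0]$.

\begin{defn}[Flocking]
Let $d_X(t)$ and $d_V(t)$ be the diameters of the positions and of the velocities. A solution exhibits asymptotic flocking if $d_X$ is bounded and $d_V(t)\to0$.
\end{defn}

\begin{thm}\label{flock}
Let $\G$ be rooted, and assume \eqref{PE} and \eqref{delay} with a window function $h$. Let $\tilde\psi$ be bounded and continuous, with $\tilde\psi(r)\ge c(1+r)^{-\eta}$ for some $c>0$ and $\eta\ge0$. If $(\eta+\beta)\kappa<1$, every solution of \eqref{CSm} exhibits asymptotic flocking. Moreover, for $0<\nu<1-(\eta+\beta)\kappa$ we have $d_V(t)\le e^{-t^\nu}$ for all large $t$.
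\end{thm}

\begin{oss}
Since $\kappa\le\gamma_r$, this contains \cite[Theorem 4.1]{Source}. Without delays or failures, it enlarges the range $\eta<1/\gamma_c$ of \cite[Corollary 3.10]{Cot} whenever $\kappa<\gamma_c$. For example, on the directed cycle with four agents it gives $\eta<2/3$ in place of $\eta<1/2$. Theorem~\ref{main}(ii), applied to the velocities with constant $\psi$, shows that flocking can fail when $\beta\kappa>1$. We make no claim of optimality with respect to $\eta$.
\end{oss}

\subsection{Proof of the flocking result}

\begin{proof}[Proof of Theorem~\ref{flock}]
The velocities solve \eqref{lin}, so they are bounded. Hence $|x_i(t)-x_j(t-\tau_{ij}(t))|\le C(1+t)$, and $b_{ij}(t)\ge c'\alpha_{ij}(t)(1+t)^{-\eta}$ for some $c'>0$. Since also $h(t)\le C(1+t)$, the rates $b_{ij}$ are $(\eta+\beta)$-exciting with window $h$. Corollary~\ref{linear} gives the estimate on $d_V$. In particular $d_V$ is integrable, and
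\[
d_X(t)\le d_X(0)+\int_0^\infty d_V(s)\,ds<\infty,\qquad t\ge0.\qedhere
\]
\end{proof}

\end{document}
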